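# Provable Thresholds for In-Context Learning with Non-Orthogonal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can solve an unseen regression task by finding the query in its prompt and copying the label. Convergence proofs for this mechanism use orthonormal features, and it has been claimed that separated features suffice. This paper asks which sets of $K$ features are *safe*, in the sense that gradient descent on one softmax layer learns to copy for every nondegenerate task distribution and every initialization. For random unit features in $\mathbb R^d$ and long prompts, we prove a sharp threshold at
$$d=\tfrac{32}{3}K^2\log K .$$
Just below it, four features can predict one another forever, although the loss has no critical points. For deterministic features, inner products of size at most $1/(16K)$ are always safe, while size $(1/2+o(1))/K$ can be unsafe. At size $O(1/K)$, training from zero can fail on 99% of the queries under every step-size schedule.

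## 1 Introduction

In-context learning (ICL) is the ability of a trained model to infer a task from examples in its prompt. Regression over a function class, introduced in [3], is its standard mathematical test case.

Huang, Cheng and Liang [2] analyzed how one softmax layer acquires this ability. With orthonormal features and isotropic linear tasks, gradient descent teaches each query to attend to its own copies. Li, Duan and Liang [1] state the same conclusion for non-degenerate Lipschitz tasks and features that are only separated. However, the proof of their Lemma 2 evaluates the gradient as if the features were orthonormal. The omitted inner products multiply weights that diverge during training, so even small ones can matter.

We address two questions: (1) How far from orthogonal can the features be before training can fail permanently? (2) In what dimension are random features safe? Our contributions are as follows.

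- *A Sharp Phase Transition for Random Features:* The critical dimension is $\frac{32}{3}K^2\log K$. Separation needs only $d$ of order $\log K$, and linear independence needs only $d\ge K$.

- *Global Convergence at the Optimal Order of Coherence:* Inner products up to $1/(16K)$ are harmless, however ill-conditioned the tasks and however unbalanced the frequencies. This bound is optimal within a factor $8+o(1)$.

- *Failure from Zero Initialization:* Inner products of order $1/K$ can defeat almost all queries, for every Lipschitz constant and all step sizes. Hence the convergence theorems of [1] need a further assumption on the features.

- *Analysis Techniques:* We give one necessary and one sufficient condition for an attention pattern to be a limit of training. Both are finite systems of inequalities, and both allow attention to remain spread over several features.

## 2 Related Works

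**Theoretical analysis of ICL learning dynamics.** The closest works are [1, 2]. Related analyses treat several heads [4], distribution shift [5], and linear regression with continuous covariates [6, 7]. Vural et al. [8] study recall with random non-orthogonal embeddings after a few gradient steps. Varre et al. [12] study polarization when values and scores are trained together. To our knowledge, no threshold in the feature geometry was known for global convergence of in-context regression.

**Margins and softmax optimization.** Tarzanagh et al. [9] connect attention to max-margin problems and prove convergence to locally optimal directions for a linear head. They also propose equality constraints for attention that stays soft. Vasudeva et al. [10] prove global convergence for nearly orthogonal tokens when all non-optimal tokens in a sequence have equal scores. Lin et al. [11] give feature conditions and counterexamples for softmax policy gradient. These results concern fixed scores or rewards. In our problem, a token's score changes with the residual and can change sign.

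Our certificates modify the programs of [9] by using two margin levels and multipliers of either sign. The Cauchy–Schwarz argument for the normalized margin comes from Lyu and Li [14], in the line of work begun by [13]. Sharp dimension thresholds for random max-margin problems appear in [15]. The subgraph counting is the classical method of [17].

**Notations.** For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_1$ is the sum of the absolute entries. The standard basis vectors are $e_j$. Logarithms are natural. "With high probability" means with probability tending to one as $K\to\infty$.

## 3 System Model

### 3.1 In-Context Learning Problem Setup

**Feature embeddings.** A dictionary is a matrix $V=(v_1,\dots,v_K)$ of $K\ge2$ linearly independent unit vectors in $\mathbb R^d$. Put $G=V^\top V$ and $E=G-I$. The *coherence* is $\mu=\max_{j,k}|E_{jk}|$.

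**Tasks.** Each prompt is labeled by a random function $f$. Let $\Sigma_{jk}=\mathbb E[f(v_j)f(v_k)]$ and $\langle x,y\rangle_\Sigma=x^\top\Sigma y$. The task distribution is *rich* if $\Sigma$ is positive definite on vectors whose entries sum to zero. Copying is then the only attention pattern with zero loss.

In [1], an $L$-Lipschitz function is *non-degenerate* if every feature has a partner with difference quotient $\Theta(L)$. Suppose that the feature distances are $\Theta(1)$ and $\max_j f(v_j)-\min_j f(v_j)=\Theta(L)$. Then these values extend to a non-degenerate $\Theta(L)$-Lipschitz function. All our counterexamples have this form.

**Prompts.** The query equals $v_k$ with probability $p_k>0$. Except in Theorem 3, we take the long-prompt limit, in which $v_j$ fills exactly a fraction $p_j$ of the prompt.

### 3.2 One-Layer Transformer

We use the architecture of [1, 2], with trainable matrix $Q\in\mathbb R^{d\times d}$. The attention that query $v_k$ pays to feature $v_j$, and the squared prediction loss, are
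$$a_{jk}=\frac{p_j\exp(v_j^\top Qv_k)}{\sum_i p_i\exp(v_i^\top Qv_k)},\qquad \mathcal L(Q)=\frac12\sum_kp_k\|a_k-e_k\|_\Sigma^2. \tag{1}$$
Here $a_k$ is column $k$ of $A=(a_{jk})$. Training follows $Q^{(t+1)}=Q^{(t)}-\eta\nabla\mathcal L(Q^{(t)})$. The gradient is globally Lipschitz. A step size $\eta>0$ is *admissible* if it is at most the reciprocal of that Lipschitz constant.

A dictionary is **safe** if $A^{(t)}\to I$ for all rich task distributions, frequencies, initializations and admissible step sizes.

It **has a trap** if some rich distribution of non-degenerate $\Theta(1)$-Lipschitz functions has the following property. For all frequencies and every admissible step size, a nonempty open set of initializations gives $\lim_t\mathcal L(Q^{(t)})>0$.

## 4 Main Results of ICL Convergence

We begin with deterministic features.

**Theorem 1 (Critical coherence).**

(a) Every dictionary with $\mu\le 1/(16K)$ is safe.

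(b) For every $\epsilon>0$ and all large $K$, some dictionary with $\mu=(1/2+\epsilon)/K$ has a trap. It has only three non-orthogonal pairs of features.

Appendices C.1 and D.3 contain the proof. On a safe dictionary the loss decays as $\Theta(1/t)$, with constants depending on the instance. Since $A^{(t)}\to I$, predictions become exact for every function, including those unseen in training.

For random features we can locate the transition exactly.

**Theorem 2 (Critical dimension).** Let the features be independent and uniform on the unit sphere of $\mathbb R^d$. There is an absolute constant $C_0$ such that, for each fixed $\epsilon>0$, the following hold with high probability.

(a) If $d\ge(\frac{32}{3}+\epsilon)K^2\log K$, the dictionary is safe.

(b) If $C_0K\le d\le(\frac{32}{3}-\epsilon)K^2\log K$, the dictionary has a trap.

Appendices C.2 and D.3 contain the proof, and Section 5.3 explains the constant. These traps lie at infinity. The loss has no critical points, and $\mathcal L(\beta I)\to0$ as $\beta\to\infty$.

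With a larger constant in the coherence, failure also occurs from the usual initialization.

**Theorem 3 (Failure from zero).** Fix $\epsilon\in(0,1)$. For all large $K$ there is a dictionary with $\mu\le C_\epsilon/K$ and, for each $L>0$, a rich distribution of non-degenerate $\Theta_\epsilon(L)$-Lipschitz functions with the following property.

Let the query be uniform. Let the feature counts in the prompt be exchangeable, with any two within a factor of two. Starting from $Q^{(0)}=0$, with arbitrary step sizes $\eta_t\ge0$,
$$\mathcal L(Q^{(t)})\ge(1-\epsilon)L^2/2\qquad\text{for all }t.$$
If $\sum_t\eta_t=\infty$, then $a_{kk}^{(t)}\to0$ for at least $(1-\epsilon)K$ features.

Appendix E contains the proof. It also treats $N\ge K^3$ independent uniform tokens, as in [1]. In that model the loss stays of order $L^2$ while $L^2\sum_{t'<t}\eta_{t'}\le c_\epsilon e^{N/(75K)}$. This rules out the polynomial bounds in Theorems 1 and 2 of [1] under separation alone.

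## 5 Analysis of Convergence Dynamics

Throughout this section, the tasks are rich and the step size is admissible.

### 5.1 Gradients of Attention Weights

Differentiating (1) gives $-\nabla\mathcal L=VRV^\top$, where
$$R_{jk}=-p_ka_{jk}\psi_{jk},\qquad \psi_{jk}=\langle e_j-a_k,\;a_k-e_k\rangle_\Sigma. \tag{2}$$
The columns of $R$ sum to zero. At every finite $Q$ we have $R_{kk}>0$, so there are no critical points. One step changes the logit matrix $V^\top QV$ by $\eta\,GRG$.

A *rest point* is a matrix $A^*$ whose columns are probability vectors and for which $R=0$. Write $S_k$ for the support of its $k$th column.

**Lemma 1.** There are finitely many rest points, and $A^{(t)}$ converges to one of them. At a rest point, each feature is either *learned*, meaning $a_k^*=e_k$, or *lost*, meaning $a_{kk}^*=0$. If $A^{(t)}\to I$, then $\mathcal L(Q^{(t)})=\Theta(1/t)$.

The proof is in Appendix A.

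### 5.2 Which Rest Points Are Reached

Fix $A^*$ and let $\psi^*$ be the value of $\psi$ there. A pair $(j,k)$ with $j\notin S_k$ is *repelled*, *neutral* or *attracted* according as $\psi_{jk}^*$ is positive, zero or negative. Set
$$b_{jk}=\begin{cases}0,&j\in S_k,\\ 1/2,&(j,k)\text{ neutral},\\ 1,&\text{otherwise}.\end{cases}$$
In a learned column, all off-diagonal pairs are neutral. In a lost column, $(k,k)$ is attracted.

A *certificate* for $A^*$ is a matrix $D$ with zero column sums that is nonnegative on attracted pairs and has the following property. For $Z=GDG$ and some numbers $M_k$,
$$Z_{jk}\le M_k-b_{jk},\quad\text{with equality if }j\in S_k\text{ or }D_{jk}\neq0. \tag{3}$$

**Proposition 1 (Necessary condition).** If some trajectory has $A^{(t)}\to A^*$, then $A^*$ has a certificate.

For the other direction, consider matrices $W$ for which $Z=V^\top WV$ satisfies, for some numbers $M_k$:

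- $Z_{jk}=M_k$ for $j\in S_k$;
- $Z_{jk}\le M_k-b_{jk}$ on repelled and neutral pairs.

Let $W^*$ be the one of least norm.

**Proposition 2 (Sufficient condition).** If $W^*$ satisfies $Z_{jk}<M_k-1$ on every attracted pair, then $A^{(t)}\to A^*$ from a nonempty open set of initializations.

Both propositions are proved in Appendix B. In Proposition 2, the updates that suppress the repelled and neutral tokens suppress the attracted tokens even faster.

### 5.3 Phase Transition near Orthogonality

**Proposition 3 (Trap criterion).** Suppose that $A^*$ has between one and four lost features. Suppose also that, for each lost $k$, all pairs $(j,k)$ with $j\notin S_k\cup\{k\}$ are repelled. Let $\|E\|_{\rm op}\le\varepsilon\le1/10$ and $s=\max(\varepsilon^2K,\max_k|S_k|)$. Then Proposition 2 applies if every lost $k$ satisfies
$$-\sum_{j\in S_k}E_{jk}-\sum_{l:\,k\in S_l}E_{kl}>\frac{|S_k|}{K-1}+\frac{Cs\varepsilon}{\sqrt K}, \tag{4}$$
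where $C$ is an absolute constant.

The proof is in Appendix D.1. When two features attend to each other, their inner product appears twice in (4), so its critical value is $-1/(2K)$. The task geometry prevents two or three features from trapping one another in this way, but it permits a path of four. A random dictionary contains about $K^4\exp(-3d/(8K^2))$ such paths. This number passes through one at $d=\frac{32}{3}K^2\log K$. Appendix C.2 shows that no other configuration, of any size, does better.

## 6 Conclusions and Limitations

Global convergence of one-layer in-context regression tolerates coherence of order $1/K$ and no more. Random features become safe at dimension $\frac{32}{3}K^2\log K$.

Theorems 1 and 2 concern population gradients and long prompts, and they give no uniform bound on training time. Their traps use tasks and initializations chosen for the dictionary. We do not determine the critical dimension for zero initialization, the range $d<C_0K$, or the best constant in Theorem 1.

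# Appendix

Appendices A and B treat the dynamics. There, the positive constants $c,C$ may depend on $V,p,\Sigma,\eta$ and $A^*$. Appendices C and D treat the safe and trapping regimes, with constants independent of $K$ and of the tasks. Appendix E proves Theorem 3.

We use two standard facts about random unit features with $d\ge K$.

- **(F1)** With high probability, $\|E\|_{\rm op}\le C_1\sqrt{K/d}$ for an absolute constant $C_1$ [16, Theorem 5.58].
- **(F2)** The density of $\sqrt d\,G_{12}$ is proportional to $(1-x^2/d)^{(d-3)/2}$. The probability that $\sqrt d\,G_{12}<-x$ is at most $e^{-x^2/2}$ for $x\ge0$. It is asymptotic to the standard Gaussian tail when $x=O(\sqrt{\log K})$.

## A Proof of Lemma 1

Linear independence gives $\|\nabla\mathcal L\|\asymp\|R\|$. By smoothness and admissibility,
$$\mathcal L(Q^{(t)})-\mathcal L(Q^{(t+1)})\asymp\|R^{(t)}\|^2. \tag{5}$$
The loss is bounded, so $\sum_t\|R^{(t)}\|^2\le C$ on every trajectory. Hence every limit point of $A^{(t)}$ is a rest point. Also $A^{(t+1)}-A^{(t)}\to0$, so the set of limit points is connected.

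At a rest point, $\psi_{jk}^*=0$ for $j\in S_k$. Thus $a_k^*$ is the $\Sigma$-orthogonal projection of $e_k$ onto the affine hull of $\{e_j:j\in S_k\}$. It is determined by $S_k$, and it equals $e_k$ if $k\in S_k$. So the rest points are finite in number, and the connected limit set is a single point.

Near $I$, (2) gives $\|R\|\asymp\|A-I\|^2\asymp\mathcal L$. By (5), the increments of $1/\mathcal L$ are eventually of constant order. ∎

## B Proofs of Propositions 1 and 2

### B.1 Estimates near a rest point

Fix $A^*$ and choose an anchor $o_k\in S_k$ for each $k$. For $i=(j,k)$ with $j\ne o_k$, put
$$X_i=(v_{o_k}-v_j)v_k^\top,\qquad m_i(Q)=\langle X_i,Q\rangle .$$
The $X_i$ are linearly independent, and $\nabla\mathcal L=\sum_iR_iX_i$. Split these pairs into $\mathcal J$, where $j\in S_k$, and $\mathcal I$, where $j\notin S_k$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H=\{Q:m_i(Q)=0\text{ for all }i\in\mathcal J\}$. The matrices $Y_i=\Pi X_i$, $i\in\mathcal I$, are linearly independent. Define
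$$\gamma=\min_{i\in\mathcal I}\frac{m_i}{b_i},\quad w=e^{-\gamma},\quad \varrho=\frac{\gamma}{\|Q\|},\quad h=\|A-A^*\|,\quad \mathcal E=\mathcal L-\mathcal L(A^*).$$
Let $\mathcal U=\{Q:h\le h_0\}$ with $h_0$ small. In $\mathcal U$, the gaps $m_i$ for $i\in\mathcal J$ are bounded, so $Q-\Pi Q$ is bounded. Also $\gamma\ge0$, $\|R\|\le Ch$, and $a_i\asymp e^{-m_i}$ for $i\in\mathcal I$. As $h\to0$, both $\gamma$ and $\|Q\|$ tend to infinity.

There are only finitely many certificates. Indeed, let $T=\{i\in\mathcal I:D_i\ne0\}$. The matrix $VDV^\top=-\sum_iD_iX_i$ lies in the span of $\{X_i:i\in\mathcal J\cup T\}$, and (3) prescribes its inner products with these matrices. So $T$ determines $D$.

**Lemma 2.** Put $\varsigma_i=1$ for attracted pairs and $\varsigma_i=-1$ otherwise. In $\mathcal U$, we have $R_i>0$ on attracted pairs, and
$$|R_i|\le Cw\,e^{-(m_i-b_i\gamma)}+C\|R\|^2\qquad(i\in\mathcal I), \tag{6}$$
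$$cw\le\sum_{i\in\mathcal I}\varsigma_iR_i+C\|R\|^2, \tag{7}$$
$$\mathcal E\le C(w+\|R\|^2). \tag{8}$$

*Proof.* For non-neutral $i\in\mathcal I$, (2) gives $\varsigma_iR_i\asymp a_i$. This proves the sign claim and (6) for these pairs.

Let $\Delta=A-A^*$. Its columns sum to zero, so
$$\sum_kp_k\|\Delta_k\|_\Sigma^2=\sum_{j,k}p_k\Delta_{jk}(\psi_{jk}-\psi_{jk}^*).$$
For $j\in S_k$, we have $\psi_{jk}^*=0$ and $|\psi_{jk}|\le C\|R\|$. For a non-neutral pair in $\mathcal I$, we have $|\Delta_{jk}|\le C\|R\|$ and $|\psi_{jk}-\psi^*_{jk}|\le Ch$. Both kinds of term are $O(h\|R\|)$. A neutral term equals $-R_{jk}$. Richness and Young's inequality give
$$ch^2\le-\sum_{i\text{ neutral}}R_i+C\|R\|^2.$$
Now (7) follows, because
$$w\le C\Big(h^2+\sum_{i\in\mathcal I\text{ non-neutral}}a_i\Big). \tag{9}$$

For neutral $i$, we have $|R_i|\le Ce^{-m_i}h\le C\sqrt w\,h$. The bound on $h^2$ therefore gives $h^2\le C(w+\|R\|^2)$. Consequently
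$$|R_i|\le Ce^{-m_i}(\sqrt w+\|R\|)\le Ce^{-m_i}\sqrt w+C\|R\|^2,$$
which is (6). Finally, (8) follows from the exact expansion
$$\mathcal E=\sum_{(j,k)\in\mathcal I}p_k\psi_{jk}^*a_{jk}+\frac12\sum_kp_k\|\Delta_k\|_\Sigma^2. \tag{10}$$
∎

### B.2 Rescaled trajectories

**Lemma 3.** Let $Q_n(t)$, $0\le t\le T_n$, be segments of gradient descent in $\mathcal U$. Put $\Lambda_n=\sum_{t<T_n}w(Q_n(t))$. Assume:

1. $\Lambda_n\to\infty$ and $\|Q_n(0)\|=O(\Lambda_n)$.
2. $\mathcal E(Q_n(0))=O(w(Q_n(0)))$ and $\mathcal E(Q_n(T_n))\ge0$.
3. $\varrho(Q_n(T_n))\to\varrho_0$, and $\liminf_n\varrho(Q_n(t_n))\ge\varrho_0$ whenever $t_n\le T_n$ and $t_n\to\infty$.

Then some certificate satisfies $\|VDV^\top\|^{-1}=\varrho_0$.

*Proof.* **Step 1: a limiting path.** Put $\delta_{n,i}(t)=\eta\sum_{t'<t}R_i(Q_n(t'))$. Then
$$Q_n(t)=\Pi Q_n(0)-\sum_{i\in\mathcal I}\delta_{n,i}(t)Y_i+O(1). \tag{11}$$
Use the time variable $\tau=\Lambda_n^{-1}\sum_{t'<t}w(Q_n(t'))\in[0,1]$, and interpolate linearly. The mesh is at most $1/\Lambda_n$. By (5) and (6), the increments of $\delta_{n,i}/\Lambda_n$ are at most $C|\tau-\tau'|+o(1)$. Along a subsequence, these functions and $Q_n/\Lambda_n$ converge uniformly to Lipschitz functions $\delta_i$ and
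$$q(\tau)=q(0)-\sum_i\delta_i(\tau)Y_i\in\mathcal H.$$
Put $\Gamma=\gamma(q)\ge0$. Lemma 2 has three consequences.

- For attracted $i$, the function $\delta_i$ is nondecreasing.
- By (6), $\delta_i$ is locally constant wherever $m_i(q)>b_i\Gamma$.
- By (7), $\sum_i\varsigma_i\dot\delta_i\ge c$ almost everywhere. In particular $\dot q\ne0$ almost everywhere.

**Step 2: $\Gamma$ is nondecreasing.** Assumption 2 gives $\mathcal E\ge0$ on each segment. By (5) and (8),
$$\mathcal E(t+1)\le(1-c_0)\mathcal E(t)+Cw(t)$$
for some $c_0\in(0,1)$. Steps have length $O(h_0)$, so for small $h_0$ we have $w(t+1)\ge(1-c_0/2)w(t)$. Hence $\mathcal E/w$ is uniformly bounded on the segments. Since (7) implies $w\le C\|R\|$,
$$\sum_{t'=t}^{T_n-1}w(t')^2\le C\mathcal E(t)\le Cw(t).$$

Suppose that $\Gamma(\tau_2)<\Gamma(\tau_1)$ with $\tau_1<\tau_2$, and let $t$ correspond to $\tau_1$. For large $n$, we have $w(t')\ge w(t)$ throughout a later $\tau$-interval of fixed length $\alpha>0$. The left side above is then at least $(\alpha\Lambda_n-2)w(t)$, a contradiction.

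**Step 3: the normalized margin.** Take a point where $\Gamma$ and all $\delta_i$ are differentiable. If $\dot\delta_i\ne0$, the nonnegative function $m_i(q)-b_i\Gamma$ vanishes there, and so does its derivative. With $\kappa=-\sum_ib_i\dot\delta_i$, this gives
$$\langle q,\dot q\rangle=\kappa\Gamma,\qquad \|\dot q\|^2=\kappa\dot\Gamma.$$
By Steps 1 and 2, $\kappa$ and $\dot\Gamma$ are positive almost everywhere. Thus $\Gamma>0$ on $(0,1]$, and
$$\frac{d}{d\tau}\log\varrho(q)=\frac{\|q\|^2\|\dot q\|^2-\langle q,\dot q\rangle^2}{\|q\|^2\langle q,\dot q\rangle}\ge0.$$
Assumption 3 gives $\varrho(q(\tau))\ge\varrho_0=\varrho(q(1))$ for $\tau>0$. So $\varrho(q)$ is constant, and $\dot q$ is parallel to $q$ almost everywhere.

At such a point, put $W=q/\Gamma=\dot q/\dot\Gamma$. The first expression gives $W\in\mathcal H$, $m_i(W)\ge b_i$ and $\|W\|^{-1}=\varrho_0$. The second gives $W=VDV^\top$, where $D$ has zero column sums and $D_i=\dot\delta_i/\dot\Gamma$ for $i\in\mathcal I$. By Step 1, $D$ is a certificate. ∎

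### B.3 Proof of Proposition 1

Discard finitely many steps so that the trajectory lies in $\mathcal U$. We have $\sum_tw=\infty$, since otherwise (6) and (11) would bound $Q^{(t)}$. Also $\mathcal E\ge0$, because the loss decreases to $\mathcal L(A^*)$. Apply Lemma 3 to initial segments whose endpoints realize $\liminf_t\varrho(Q^{(t)})$. ∎

### B.4 Proof of Proposition 2

By hypothesis, $W^*$ is also the least-norm point of $\{W\in\mathcal H:\gamma(W)\ge1\}$. Hence $\varrho$ attains its maximum $\varrho^*=1/\|W^*\|$ over $\mathcal H$ only on the ray through $W^*$.

By compactness, there are $\varrho_1\in(0,\varrho^*)$ and $h_1\in(0,h_0)$ with the following property. If $\varrho\ge\varrho_1$ and $h\le h_1$, every attracted pair has $m_i-\gamma\ge c\|Q\|$. Such pairs have $a_i\le Cwe^{-c\|Q\|}$. After decreasing $h_1$, (9) and (10) give
$$\mathcal E\ge ch^2\qquad\text{whenever }\varrho\ge\varrho_1\text{ and }h\le h_1.$$
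We also take $h_1$ smaller than the distance from $A^*$ to any other rest point.

Choose $\varrho_0\in(\varrho_1,\varrho^*)$ different from $\|VDV^\top\|^{-1}$ for each of the finitely many certificates. Choose $h_2<h_1$ so small that one step from
$$\mathcal G=\{\varrho>\varrho_0,\ h<h_2\}$$
lands in $\{\varrho\ge\varrho_1,\ h\le h_1\}$.

Fix $Q^\circ$ whose attention ratios within each support agree with those of $A^*$. At $Q^\circ+nW^*$ we have $h=O(\sqrt w)$ and $\mathcal E=O(w)$. Moreover $w\to0$ and $\varrho\to\varrho^*$ as $n\to\infty$. The same holds on small open balls $O_n$ around these points.

Suppose that, for all large $n$, some trajectory from $O_n$ leaves $\mathcal G$, first at time $T_n$. Up to and including that time, $ch^2\le\mathcal E(Q_n(0))\to0$. So the exit occurs through $\varrho\le\varrho_0$. Since steps are bounded and norms diverge, $\varrho(Q_n(T_n))\to\varrho_0$.

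The direction of $Q$ has then changed by a fixed amount, so $\|Q_n(T_n)-Q_n(0)\|\ge cn$. By (6) and (11), $\Lambda_n\ge cn$. Lemma 3 now contradicts the choice of $\varrho_0$.

Thus, for some $n$, all trajectories from $O_n$ stay in $\mathcal G$. By Lemma 1, their attention converges to $A^*$. ∎

## C Proofs for the Safe Regime

By Lemma 1 and Proposition 1, it suffices to rule out a certificate $D$ for a rest point whose lost set $\mathcal B$ is nonempty. Write
$$Z=D+P,\qquad P=ED+DE+EDE.$$
Let $\ell_k$ and $r_k$ be the $\ell_1$-norms of column $k$ and row $k$ of $D$. Let $\pi_k$ be the $\ell_1$-norm of column $k$ of $P$.

Put $\bar b_k=1$ for lost $k$ and $\bar b_k=1/2$ for learned $k$. Call $(j,k)$ *tight* if $j\in S_k$ or $D_{jk}\ne0$. Set $u_{jk}=\bar b_k-b_{jk}$ on tight pairs and $u_{jk}=0$ elsewhere. Finally, put
$$s_k=\sum_ju_{jk},\qquad y_k=M_k-\bar b_k,\qquad z_k=K\max(-y_k,0).$$
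In a learned column, the only nonzero weight is $u_{kk}=1/2$. In a lost column, $u_{jk}\in\{0,\frac12,1\}$, with value $1$ exactly on $S_k$.

Condition (3) gives
$$D_{jk}=u_{jk}+y_k-P_{jk}\ \text{ on tight pairs},\qquad D_{jk}=u_{jk}=0\ \text{ elsewhere}. \tag{12}$$
Thus $D_{jk}\ge u_{jk}-z_k/K-|P_{jk}|$. Since the columns of $D$ sum to zero,
$$s_k\le z_k+\pi_k,\qquad \ell_k\le2(z_k+\pi_k). \tag{13}$$
For lost $k$, we have $y_k\ge Z_{kk}\ge P_{kk}$. For learned $k$, summing (3) over $j$ gives $0\le Ky_k+\frac12+\pi_k$. Hence
$$z_k\le K|P_{kk}|\quad(k\in\mathcal B),\qquad z_k\le\tfrac12+\pi_k\quad(k\notin\mathcal B). \tag{14}$$

### C.1 Proof of Theorem 1(a)

Let $\bar\ell=\|D\|_1/K$. This is the mean of the $\ell_k$ and also of the $r_k$. The coherence bound gives
$$K|P_{jk}|\le\tfrac1{16}\big(\ell_k+r_j+\tfrac1{16}\bar\ell\big),\qquad \pi_k\le\tfrac1{16}\big(\ell_k+\tfrac{17}{16}\bar\ell\big).$$
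By (13) and (14), learned columns satisfy $\ell_k\le1+4\pi_k$, and lost columns satisfy
$$6\ell_k\le r_k+\tfrac98\bar\ell. \tag{15}$$
In both cases $\ell_k\le1+\frac14\ell_k+\frac18r_k+\frac{17}{64}\bar\ell$. Averaging gives $\bar\ell\le64/23$, and therefore $\pi_k\le(\ell_k+3)/16$.

For learned $l$, it follows that $\pi_l\le1/3$, $\ell_l\le7/3$ and $z_l\le5/6$. Since $s_l=1/2>\pi_l$, (13) forces $y_l<0$. So for lost $k$, (12) gives
$$K|D_{kl}|\le\tfrac56+\tfrac1{16}\big(\tfrac73+r_k+\tfrac4{23}\big)\le1+\tfrac1{16}r_k.$$

Let $\ell$ and $r$ be the means of $\ell_k$ and $r_k$ over $\mathcal B$. Splitting each lost row into its lost and learned columns gives $r\le\ell+1+r/16$. From (15), $6\ell\le r+72/23$. These two bounds imply $\ell<1$.

On the other hand, for lost $k$ and $j\in S_k$,
$$1\le Z_{jk}-Z_{kk}\le \ell_k/2+\pi_k\le(9\ell_k+3)/16.$$
Thus $\ell_k>1$ for every lost $k$, a contradiction. ∎

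### C.2 Proof of Theorem 2(a)

Put $\theta_{jk}=K|E_{jk}|$ and $\nu=\max_k\sum_j|E_{jk}|$.

**Step 1: properties of the dictionary.** The following hold with high probability.

First, $\nu\le\sqrt K\|E\|_{\rm op}=o(1)$ by (F1).

Second, only $o(K)$ pairs have $\theta_{jk}>0.45$. By (F2), their expected number is $O(K^{0.92})$.

Third, there is a fixed $\rho<3/16$ such that every connected graph $H$ on a subset of $\{1,\dots,K\}$, with $v$ vertices and $m\ge1$ edges, satisfies
$$\sum_{e\in H}\theta_e^2\le\rho\max(v,m). \tag{16}$$

To prove (16), choose $\lambda<1/2$ and $\rho<3/16$ with $\lambda\rho(\frac{32}3+\epsilon)>1$. Put $\varepsilon=C_1\sqrt{K/d}$, and reveal the features in order. Let $B_i=\sum v_jv_j^\top$, summed over the $m_i$ earlier neighbors of $i$ in $H$. If the earlier features have Gram norm at most $1+\varepsilon$, then for a standard Gaussian vector $g$,
$$\mathbb E_{v_i}e^{\lambda d\,v_i^\top B_iv_i}\le\mathbb E_ge^{\lambda g^\top B_ig}\le(1-2\lambda(1+\varepsilon))^{-m_i/2}.$$
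The first inequality is Jensen's inequality applied to $\|g\|^2$. Iterating gives
$$\mathbb E\Big[\mathbf 1\{\|G\|_{\rm op}\le1+\varepsilon\}\exp\Big(\lambda d\sum_{e\in H}E_e^2\Big)\Big]\le C^m.$$

There are at most $(CK)^n$ connected graphs with $\max(v,m)=n$. For trees, the count is $\binom Kn n^{n-2}$. For $m=n\ge v$, it is at most $(eK/v)^v(ev^2/(2n))^n\le(e^2K/2)^n$ for each $v$. Markov's inequality, a union bound and (F1) prove (16). In particular, all $\theta_{jk}<1$.

The rest of the argument is deterministic. All error terms are uniform over indices and certificates.

**Step 2: the lost columns have little total weight.** Put $\zeta_{jk}=|P_{jk}|$ if $y_k\le0$, and $\zeta_{jk}=|D_{jk}-u_{jk}|$ if $y_k>0$. In the second case, the numbers $D_{jk}-u_{jk}$ are at least $-|P_{jk}|$ and have negative sum over $j$. So in both cases
$$-z_k/K-\zeta_{jk}\le D_{jk}-u_{jk}\le\zeta_{jk},\qquad \sum_j\zeta_{jk}\le2\pi_k,\qquad \ell_k\le2s_k+4\pi_k.$$
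Expanding the three terms of $P_{kk}$ in (14) gives, for lost $k$,
$$z_k\le\sum_j\theta_{jk}(u_{jk}+u_{kj})+\nu z_k+\sum_j(\zeta_{jk}+\zeta_{kj})+\sum_l|E_{kl}|(z_l+\ell_l). \tag{17}$$

Let $s_{\mathcal B}$ and $z_{\mathcal B}$ be the sums of $s_k$ and $z_k$ over $\mathcal B$. Since $\|P\|_1\le3\nu\|D\|_1$, the bound on $\ell_k$ gives
$$\|D\|_1=O(s_{\mathcal B}+K),\qquad \|P\|_1=o(s_{\mathcal B}+K).$$
Sum (17) over $\mathcal B$, and use (14) and the second property in Step 1. This yields
$$z_{\mathcal B}\le(0.9+o(1))s_{\mathcal B}+o(K).$$
By (13), $s_{\mathcal B}\le z_{\mathcal B}+\|P\|_1$. Hence $s_{\mathcal B}$, $z_{\mathcal B}$ and $\|P\|_1$ are all $o(K)$.

**Step 3: a necessary inequality.** Put $t_j=\sum_{l\in\mathcal B}u_{jl}$. Then $r_j\le2+t_j+\sum_l\zeta_{jl}$. Each of the sequences $(\ell_l)$, $(z_l)$ and $(r_l)$ is therefore bounded by a constant plus a nonnegative sequence of sum $o(K)$. Since $|E_{kl}|\le1/K$ and $\nu=o(1)$,
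$$\sum_l|E_{kl}|(\ell_l+z_l+r_l)=o(1).$$
Now $\pi_k\le\nu\ell_k+2\sum_l|E_{kl}|\ell_l$ gives $\pi_k=o(s_k)$. By (13), $z_k\ge(1-o(1))s_k$. So every $y_k$ is negative, and $\zeta_{jk}=|P_{jk}|$ for all pairs.

In the same way,
$$\sum_l|P_{kl}|\le\nu r_k+2\sum_j|E_{kj}|r_j,$$
and the bound on $r_k$ gives $\sum_l|P_{kl}|=o(1+t_k)$. Summing (17) again, we obtain
$$(1-o(1))s_{\mathcal B}\le\sum_{k\in\mathcal B}\sum_j\theta_{jk}(u_{jk}+u_{kj}).$$
Multiply all $\theta_{jk}$ by $1+o(1)$ to absorb the error. Then (16) still holds with some $\rho<3/16$. Writing $U_e=u_{jk}+u_{kj}$ for an edge $e=\{j,k\}\subset\mathcal B$, we have
$$\sum_{e\subset\mathcal B}U_e(2\theta_e-1)+\sum_{k\in\mathcal B,\,j\notin\mathcal B}u_{jk}(\theta_{jk}-1)\ge0. \tag{18}$$

**Step 4: two or three features cannot form a closed path.** Suppose that a lost $k$ has $|S_k|\le2$ and that $S_i=\{k\}$ for all $i\in S_k$.

An attracted pair $(j,l)$ satisfies $0\le D_{jl}\le y_l-P_{jl}$, so $|P_{jl}|\ge z_l/K$. Each column thus has at most $K\pi_l/z_l=o(K)$ attracted pairs. Choose $j\notin S_k\cup\{k\}$ that is attracted in none of the columns indexed by $S_k\cup\{k\}$.

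For $i\in S_k$, this means $\langle e_j-e_k,e_k-e_i\rangle_\Sigma\ge0$. Averaging with weights $a_{ik}^*$ gives $\langle e_j-e_k,e_k-a_k^*\rangle_\Sigma\ge0$. But then
$$\psi_{jk}^*=-\langle e_j-e_k,e_k-a_k^*\rangle_\Sigma-\|a_k^*-e_k\|_\Sigma^2<0,$$
contrary to the choice of $j$.

**Step 5: inequality (18) is impossible.** Form a graph on $\mathcal B$. Keep an edge if $U_e\ge1$, or if $U_e=1/2$ and $\theta_e>1/2$. Every discarded edge contributes at most zero to (18), as does every term of its second sum.

For any $U\ge0$ and $\lambda>0$, the bound $2U\theta\le\lambda\theta^2+U^2/\lambda$ gives
$$U(2\theta-1)\le\lambda\big(\theta^2-\tfrac3{16}\big)+\frac{(U-\lambda/4)(U-3\lambda/4)}{\lambda}. \tag{19}$$
The last term is nonpositive for $U\in[1,2]$ and $\lambda\in[8/3,4]$. A kept edge with $U_e=1/2$ contributes less than it would with $U_e=1$. So the edges of a component contribute at most $\lambda X$ for any such $\lambda$, where $X=\sum_e(\theta_e^2-\frac3{16})$ is summed over the component.

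There are three cases.

1. *The component contains a cycle.* Then $X<0$ by (16), so its contribution is negative.

2. *It is a tree, possibly a single vertex, and some vertex $k$ has a learned $j\in S_k$.* Apply (16) to the tree, with and without the extra edge $\{j,k\}$. This gives $X<3/16$ and $X+\theta_{jk}^2<3/8$. Since $\theta\le\theta^2+1/4$, the contribution, including the term for $(j,k)$, is at most
$$\tfrac83X+\theta_{jk}-1<\tfrac53X-\tfrac38<0.$$

3. *It is a tree that contains $S_k$ for each of its vertices $k$.* Draw an arc $k\to j$ for each $j\in S_k$, and take a strongly connected class with no outgoing arc. This class is a subtree with at least two vertices. Each of its edges carries both arcs, so $U_e=2$ on these edges. By Step 4, it has at least three edges. With $\lambda=4$, each of them has last term $-1/4$ in (19). The contribution is at most $4X-3/4<0$.

Every component contributes a negative amount, which contradicts (18). ∎

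## D Proofs for the Trapping Regime

### D.1 Proof of Proposition 3

The optimality conditions give $W^*=VDV^\top$, where $D$ has zero column sums. Write $GDG=D+P$ as before. Then $D_{kk}=0$ for lost $k$, and the other entries satisfy
$$D_{jl}=M_l-P_{jl}\quad(j\in S_l),\qquad D_{jl}=\min(0,M_l-b_{jl}-P_{jl})\quad(j\notin S_l).$$
We must show that $M_k-1-P_{kk}>0$ for every lost $k$.

With $P$ replaced by zero, these equations have the solution
$$D^0_{\cdot l}=\tfrac12\big(e_l-\tfrac1K\mathbf 1\big),\qquad M_l^0=\tfrac12-\tfrac1{2K}\qquad(l\text{ learned}),$$
$$D^0_{\cdot k}=\mathbf 1_{S_k}-\tfrac{|S_k|}{K-1}(\mathbf 1-e_k),\qquad M_k^0=1-\tfrac{|S_k|}{K-1}\qquad(k\text{ lost}).$$
Each $D_{jl}$ is a nondecreasing 1-Lipschitz function of $M_l-P_{jl}$. So $D'=D-D^0$ satisfies
$$(D'_{jl})^2\le D'_{jl}(M_l-M_l^0-P_{jl}).$$
Summing over $j$ and using the zero column sums gives $\|D'_{\cdot l}\|\le\|P_{\cdot l}\|$.

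In both the Frobenius and operator norms, $P$ is at most $3\varepsilon$ times as large as $D$. Also $\|D^0\|\le3\sqrt K$ and $\|D^0\|_{\rm op}\le3\sqrt s$. Therefore
$$\|D'\|\le C\varepsilon\sqrt K\le C\sqrt s,\qquad \|D\|_{\rm op}\le C\sqrt s,\qquad \|P\|_{\rm op}\le C\varepsilon\sqrt s\le \frac{Cs}{\sqrt K}.$$
Summing $D_{jl}\le M_l-b_{jl}-P_{jl}$ over the constrained entries of a column gives
$$M_l\ge M_l^0-\|P\|_{\rm op}/\sqrt{K-1}. \tag{20}$$

Let $U$ have columns $\mathbf 1_{S_k}$ for lost $k$ and zero columns otherwise. Fix a lost $k$. Column $k$ of $D-U$ has norm at most $s/\sqrt{K-1}+\|P\|_{\rm op}$. In row $k$ of $D-U$, the at most four entries in lost columns are bounded by $s/(K-1)+\|P\|_{\rm op}$. For learned $l$, (20) gives
$$|D_{kl}|\le|P_{kl}|+\frac1{2K}+\frac{\|P\|_{\rm op}}{\sqrt{K-1}}.$$
Hence row $k$ and column $k$ of $D-U$ both have norm at most $Cs/\sqrt K$. Finally, $|(EDE)_{kk}|\le C\varepsilon^2\sqrt s\le Cs\varepsilon/\sqrt K$. It follows that
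$$P_{kk}\le(EU+UE)_{kk}+Cs\varepsilon/\sqrt K.$$
Together with (20) and (4), this gives $M_k-1-P_{kk}>0$. ∎

### D.2 Two task distributions

Given points $x_j\in\mathbb R^2$, let
$$f(v_j)=\langle\xi,x_j\rangle+\sigma\xi_j,$$
where the two coordinates of $\xi$ and the $\xi_j$ are independent uniform signs. Then $\Sigma_{jk}=\langle x_j,x_k\rangle+\sigma^2\mathbf 1\{j=k\}$, so the distribution is rich. We take $\sigma>0$ to be a small absolute constant. In both constructions, the range of $f$ is $\Theta(1)$ and all features not declared lost are learned.

**One lost feature.** Let $S$ be a nonempty proper subset of $\{2,\dots,K\}$. Put $x_1=(0,0)$, $x_j=(1,0)$ on $S$, and $x_j=(2,0)$ elsewhere. Let $a_1^*$ be uniform on $S$. Then $\psi_{j1}^*=0$ on $S$, and $\psi_{j1}^*=1-\sigma^2/|S|>0$ outside $S\cup\{1\}$.

**A path of four lost features.** Put
$$x_1=(-3,1),\quad x_2=(-1,0),\quad x_3=(1,0),\quad x_4=(3,1),\quad x_j=(0,1)\ \ (j\ge5).$$
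For $k\le4$, let $S_k$ consist of the neighbors of $k$ in the path $1$–$2$–$3$–$4$. Let $a_k^*$ be the $\Sigma$-projection of $e_k$ onto the affine hull of $\{e_j:j\in S_k\}$. At $\sigma=0$:

- $a_1^*=e_2$, and $\psi_{j1}^*$ equals $4$, $7$ and $1$ for $j=3$, $j=4$ and $j\ge5$.
- $a_2^*=\frac8{17}e_1+\frac9{17}e_3$, and $\psi_{j2}^*$ equals $\frac{12}{17}$ and $\frac6{17}$ for $j=4$ and $j\ge5$.

Columns 3 and 4 are symmetric to these. All these quantities are continuous in $\sigma$ and independent of $K$, so they remain positive for small $\sigma$.

Both constructions give rest points of the form required by Proposition 3.

### D.3 Proofs of Theorems 1(b) and 2(b)

For the path, (4) holds for large $K$ under two conditions:
$$G_{12},G_{23},G_{34}\le-\theta/K\ \text{ for a fixed }\theta>\tfrac12,\qquad \varepsilon=o(K^{-1/2}). \tag{21}$$
Set these three inner products equal to $-(1/2+\epsilon)/K$ and all others to zero. This defines a positive definite Gram matrix with $\|E\|_{\rm op}=O(1/K)$, and proves Theorem 1(b).

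For random features, take $\varepsilon=C_1\sqrt{K/d}$. This is at most $1/10$ when $C_0$ is large.

**The range $C_0K\le d\le K^2\log K$.** Use one lost feature. It suffices to find $\lceil C_1^2K^2/d\rceil$ indices $j$ with
$$\sqrt d\,G_{j1}<-x,\qquad x=\frac{\sqrt d}{K-1}+CC_1.$$
These events are independent. If $d\le K^2$, then $x$ is bounded. By (F2), a fixed positive fraction of the indices qualify with high probability, which is enough when $C_0$ is large. If $d>K^2$, only $O(1)$ indices are needed, and their expected number is at least $K^{1/2-o(1)}$.

**The range $K^2\log K\le d\le(\frac{32}3-\epsilon)K^2\log K$.** Here $\varepsilon=o(K^{-1/2})$. Fix $\theta>1/2$ with $\theta^2(\frac{32}3-\epsilon)<\frac83$, and put $q=\mathbb P(G_{12}\le-\theta/K)$. By (F2), $K^4q^3\to\infty$.

By rotation invariance, the inner products along the edges of any tree are independent. The number of ordered four-vertex paths satisfying (21) therefore has mean $(1+o(1))K^4q^3$.

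Vertex-disjoint paths are independent. If two paths share $i\ge1$ vertices, their union has a spanning tree with $7-i$ edges. Such pairs contribute $O(K^{8-i}q^{7-i})$ to the variance. Divided by the squared mean, this is $O(K^{-i}q^{1-i})=o(1)$ for $i=1,2,3,4$. By Chebyshev's inequality, a suitable path exists with high probability. Relabel its vertices as $1,2,3,4$ and apply Propositions 3 and 2. ∎

## E Proof of Theorem 3

**Construction.** Put
$$n=\lfloor\epsilon K/2\rfloor,\quad r=5/\epsilon,\quad X=1+r+(2r+3)^2,\quad Y=X^2+2,\quad \beta^2=5Y/n.$$
Split the features into three groups.

| Group | Size | $x_j$ | $\beta_j$ |
|---|---|---|---|
| $\mathcal K_0$ | $K-2n$ | $0$ | $0$ |
| $\mathcal K_1$ | $n$ | $X$ | $\beta$ |
| $\mathcal K_2$ | $n$ | $1$ | $(Y+1)\beta$ |

In $\mathbb R^{K+1}$, let $v_j=\sqrt{1-\beta_j^2}\,e_j+\beta_je_0$. For large $K$ these are linearly independent unit vectors with $\mu\le C_\epsilon/K$. Let $f(v_j)=L(x_j\xi_0+\xi_j)$, with independent uniform signs $\xi_j$. Then $\Sigma=L^2(xx^\top+I)$, and the range of $f$ is $\Theta_\epsilon(L)$.

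Fix a query $k\in\mathcal K_0$. Let $a$ be its attention vector on a given prompt, and put $\bar x=\sum_ja_jx_j$. Define
$$g_j=a_j\big[\bar x(\bar x-x_j)+\langle e_k-a,e_j-a\rangle\big],$$
so that $|g_j|\le Ya_j$. Since $Ge_k=e_k$, the logit $v_j^\top Qv_k$ changes in one step by
$$\frac{\eta_tL^2}{K}\Big[(1-\beta_j^2)\,\mathbb Eg_j+\beta_j\Psi\Big],\qquad \Psi=\mathbb E\sum_i\beta_ig_i. \tag{22}$$
By exchangeability, the logits stay equal within $\mathcal K_1$ and within $\mathcal K_2$.

**An invariant order.** We show by induction that the logits on $\mathcal K_0$ are at most those on $\mathcal K_1$, which are at most those on $\mathcal K_2$. This holds at initialization.

Let $\alpha_i$ be the total attention on $\mathcal K_i$. The order and the bound on the counts imply
$$a_j\le2\alpha_1/n\ \ (j\in\mathcal K_0),\qquad \alpha_0\le r\alpha_1,\qquad \alpha_1\le2\alpha_2. \tag{23}$$
Hence $\alpha_2\ge1/(2r+3)$, and
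$$\bar x-1=(X-1)\alpha_1-\alpha_0\ge(2r+3)^2\alpha_1.$$
The numbers $\langle e_k-a,e_j-a\rangle$ have absolute value at most $2$ and have $a$-weighted mean zero. Therefore
$$\sum_{j\in\mathcal K_2}g_j\ge\alpha_2\bar x(\bar x-1)-2(\alpha_0+\alpha_1)\ge\alpha_1.$$
Since $\sum_{j\in\mathcal K_1}g_j\ge-Y\alpha_1$, we get $\Psi\ge\beta\,\mathbb E\alpha_1$.

Put $\omega=Y\mathbb E\alpha_1/n$, so that $\beta\Psi\ge5\omega$. The bracket in (22) is:

- at most $2\omega$ on $\mathcal K_0$;
- within $\omega$ of $\beta\Psi$ on $\mathcal K_1$;
- at least $(Y+1)\beta\Psi$ on $\mathcal K_2$.

Both gaps in the order therefore grow by at least $2\omega\eta_tL^2/K$. This completes the induction.

**Consequences.** We always have $\bar x\ge1$, so each query in $\mathcal K_0$ has loss at least $L^2/2$. This proves the lower bound.

Suppose that $\sum_t\eta_t=\infty$. If the logit gap between $\mathcal K_2$ and $\mathcal K_1$ stayed bounded, then $\alpha_1$ and $\omega$ would be bounded below, and the gap would diverge. So it does diverge. Thus $\alpha_1\to0$, and $a_{kk}\to0$ by (23). ∎

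**Independent tokens.** Let the prompt consist of $N$ independent uniform tokens. By Chernoff's bound, all counts lie within $N/(5K)$ of $N/K$, except with probability $\pi\le2Ke^{-N/(75K)}$. On the good event, their ratios are at most $3/2$.

As long as the logit order is violated by at most $\log(4/3)$, (23) holds on that event. The event is invariant under permutations of the features, so its contribution to (22) increases both gaps as above. Its complement changes each logit by at most $Y\pi\eta_tL^2/K$ per step. Consequently
$$\mathcal L(Q^{(t)})\ge(1-\pi)(1-\epsilon)\frac{L^2}{2}\qquad\text{whenever}\qquad L^2\sum_{t'<t}\eta_{t'}\le\frac{\log(4/3)}{4Y}\,e^{N/(75K)}.$$
This proves the claim following Theorem 3. ∎
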